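\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A stochastic accelerated polyhedral approximation method\\ with optimal rates for sampled smooth convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex, possibly nonsmooth, function over a compact convex set and an arbitrary family of smooth convex constraints. The constraints satisfy a linear regularity condition and can only be sampled at random. The stochastic moving ball method of Singh and Necoara reaches accuracy $\eps$ with about $\eps^{-2}$ constraint evaluations, or $\eps^{-1}$ when the objective is strongly convex. We give a method that needs $\cO(\eps^{-1/2})$ constraint evaluations for a convex objective. For a strongly convex objective it needs $\cO(\ln(1/\eps))$ evaluations to bring the squared distance to the solution below $\eps$. The bounds hold with high probability and involve neither the dimension nor the number of constraints. The number of subgradients of the objective remains $\cO(\eps^{-2})$ and $\cO(\eps^{-1})$, respectively. The main tool is a sampling theorem: a random batch, whose size depends only on the regularity constant, describes the whole normal cone at a given feasible point. Lower bounds for all randomized methods show that both orders are optimal. We also show that the moving ball method can fail for every relaxation parameter $\beta\in[1,2)$, which answers a question of its authors.
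\end{abstract}

\section{Introduction}

This paper is about the number of constraint evaluations needed to solve the problem
\begin{equation}\label{eq:prob}
\begin{array}{rl}
f^*=&\min\limits_{x\in\Y\subseteq\R^n}\ f(x)\\
&\text{subject to }\ h(x,\xi)\le 0\quad\forall\xi\in\Omega.
\end{array}
\end{equation}
Here $f$ is convex, each $h(\cdot,\xi)$ is convex with a Lipschitz continuous gradient, and $\Y$ is a simple compact convex set. The index set $\Omega$ may be infinite. It carries a probability distribution $\mathbf P$, and a method sees the constraints only through \emph{constraint calls}: it chooses $x\in\Y$, a fresh index $\xi\sim\mathbf P$ is drawn, and $\xi$, $h(x,\xi)$ and $\nabla h(x,\xi)$ are returned.

\medskip
\noindent\textit{Motivation.} Model \eqref{eq:prob} covers robust design problems, where $\xi$ is a simulated scenario \cite{CalCam}, and convex quadratically constrained programs with very many constraints \cite{SMBA}. If each constraint comes from a simulation or a data stream, then constraint calls are the scarce resource. Smoothness permits acceleration when all constraints can be evaluated at once. We ask whether it still does so when they can only be sampled.

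\medskip
\noindent\textit{Related work.} Our starting point is the Stochastic Moving Ball Approximation (SMBA) method of Singh and Necoara \cite{SMBA}, a randomized version of the moving balls method \cite{MBA}. Each iteration of SMBA uses one subgradient of $f$ and one constraint call. Under linear regularity, the bounds in \cite{SMBA} on the expected objective gap and squared distance to the feasible set are of order $k^{-1/2}$ after $k$ iterations, up to a logarithm. For strongly convex $f$, the expected squared distance to the solution is $\cO(k^{-1})$. The same orders are known for nonsmooth constraints \cite{NecSin,SHAM}, through the random feasibility steps of \cite{Pol,Ned}. They are also known, up to logarithms, for sampled linear constraints \cite{Fer}. Thus these rates gain nothing from the smoothness of the constraints.

More recently, Chakraborty and Nedi\'c \cite{ChaNed} took several feasibility steps per iteration and obtained a parameter-free $\cO(k^{-1/2})$ rate. For a smooth strongly convex objective they prove geometric convergence up to a tolerance $\eps$. Their stepsize is proportional to $\eps$, so the contraction factor in their bound is $1-\cO(\eps)$. The basic hinge-proximal method of \cite{Hinge} has a complexity of order $\eps^{-1}$ that grows with the number of constraints. The adaptive sampling rule of \cite{Mul} has been studied numerically.

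Faster rates are available with stronger access to the constraints. For a finite family, the method of \cite{MisRic} projects onto individual sets and stores a dual vector for each of them. Zhang and Lan \cite{ZhaLan} attain the optimal accelerated rates by linearizing \emph{all} constraints at every iteration; see also \cite[Section 2.3]{Nes}. Their method is the closest deterministic relative of ours. The classical results that replace all constraints by a random sample \cite{CalCam,Cla} need sample sizes that grow with the dimension. We are not aware of a dimension-free accelerated rate for \eqref{eq:prob} based on constraint calls.

\medskip
\noindent\textit{Contributions.} We introduce the \emph{Stochastic Accelerated Polyhedral Approximation} (SAPA) method. Below, $\kappa$ is the condition number of the constraints, defined in Section 2.

$(i)$ We prove that $\cO(\kappa^2)$ sampled linearizations imply all the supporting inequalities of the feasible set at a given point, up to a second-order error (Theorem~\ref{th:sample}). No assumption on the interior of the feasible set or on the active constraints is needed. If the feasible set has an interior point, $\cO(\kappa\ln 2\kappa)$ samples suffice.

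$(ii)$ We reduce the number of constraint calls from about $\eps^{-2}$ to $\cO(\eps^{-1/2})$ for a convex objective (Theorem~\ref{th:convex}). For a strongly convex objective, in the squared distance criterion of \cite{SMBA}, we reduce it from $\cO(\eps^{-1})$ to $\cO(\ln(1/\eps))$ (Theorem~\ref{th:strong}). The objective may be nonsmooth. If it is smooth, these orders also bound the number of its gradients.

$(iii)$ We show that no randomized method improves either order (Theorem~\ref{th:lower}). On a class of well-rounded feasible sets, the upper and lower bounds for small $\eps$ agree in all problem parameters up to a factor $\ln 2\kappa$. For general feasible sets, a factor $\kappa^{5/4}$ remains between them.

$(iv)$ The analysis in \cite{SMBA} requires a relaxation parameter $\beta\in(0,1)$, and its authors ask whether it extends to $\beta\in[1,2)$. Appendix A shows that it does not.

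These are statements about oracle complexity. SAPA projects onto the intersection of $\Y$ with a batch of halfspaces, which costs more than a step of SMBA, and its parameters use the constants of the problem.

\medskip
\noindent\textit{Content.} Section 2 fixes the setting. Section 3 describes SAPA and proves the sampling theorem. Section 4 derives the rates, and Section 5 proves the lower bounds.

\section{Notations and assumptions}

The feasible set $\X=\{x\in\Y: h(x,\xi)\le0\ \forall\xi\in\Omega\}$ is assumed nonempty, and $x^*$ is a fixed solution of \eqref{eq:prob}. For a closed convex set $\mathcal S$, we write $\Pi_{\mathcal S}$ for the projection onto it and $N_{\mathcal S}(p)$ for its normal cone at $p$. We put $(a)_+=\max(a,0)$, and $\nabla f(x)$ denotes a subgradient of $f$ at $x$. An evaluation of $\nabla f(x)$ also returns $f(x)$. In theorems and proofs, $\cO(\cdot)$ hides only absolute constants.

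The analysis in \cite{SMBA} assumes that gradients are bounded along the iterates, and it offers compactness of $\Y$ as the way to guarantee this. We work in that case: $\Y$ is compact and convex, with diameter at most $D$, and the gradient bounds are imposed on $\Y$.

\begin{assumption}\label{as:f}
The function $f:\R^n\to\R$ is convex. There are $\mu\ge0$ and $B_f>0$ such that, for all $x,y\in\Y$ and $s\in\partial f(x)$,
\[
\|s\|\le B_f,\qquad f(y)\ge f(x)+\ip{s}{y-x}+\frac\mu2\|y-x\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:h}
Each $h(\cdot,\xi)$ is convex and differentiable, and for all $x,y\in\Y$,
\[
\|\nabla h(x,\xi)\|\le B_h,\qquad \|\nabla h(x,\xi)-\nabla h(y,\xi)\|\le L_\xi\|x-y\|.
\]
The quantities $h(x,\xi)$ and $L_\xi\geq 0$ are measurable in $\xi$, and $\E[L_\xi^2]\le\bar L^2<\infty$.
\end{assumption}

\noindent Unlike \cite{SMBA}, we do not need a uniform bound on $L_\xi$. The linearization $\ell(x;y,\xi)=h(y,\xi)+\ip{\nabla h(y,\xi)}{x-y}$ satisfies
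\begin{equation}\label{eq:lin}
\ell(x;y,\xi)\le h(x,\xi)\le\ell(x;y,\xi)+\frac{L_\xi}2\|x-y\|^2\qquad\forall x,y\in\Y .
\end{equation}
The last assumption is the linear regularity condition of \cite{Ned,SMBA}.

\begin{assumption}\label{as:reg}
There is $c>0$ such that $\dist^2(x,\X)\le c\,\E[(h(x,\xi))_+^2]$ for all $x\in\Y$.
\end{assumption}

\noindent These three assumptions are in force throughout Sections 3 and 4. The constraints enter our bounds through a condition number and a curvature:
\[
\kappa=cB_h^2,\qquad \Gamma=\sqrt c\,\bar L .
\]
Increasing $B_h$ if necessary, we assume $\kappa\ge1$. A point $x\in\Y$ is an \emph{$\eps$-solution} if
\[
|f(x)-f^*|\le\eps\qquad\text{and}\qquad B_f\dist(x,\X)\le\eps .
\]
We take $0<\eps\le B_fD$, since otherwise every point of $\Y$ qualifies. Our iterates are infeasible in general, so we measure progress with the Moreau envelope
\[
F_M(x)=\min_{p\in\X}\Big\{f(p)+\frac M2\|p-x\|^2\Big\},\qquad M>0 .
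\]
Note that $f^*\le F_M\le F_{2M}$.

\section{Stochastic accelerated polyhedral approximation algorithm}

The method uses a block size $m$ and a constant $H$. The following choice is always allowed:
\begin{equation}\label{eq:general}
m=\lceil16\kappa^2\rceil,\qquad H=8\sqrt\kappa\,\Gamma .
\end{equation}
If $\X$ contains a ball of radius $\rho>0$, whose center need not be known, we may instead take
\begin{equation}\label{eq:round}
m=\lceil2\kappa\ln(2\kappa)\rceil,\qquad H=\sqrt2\,\Gamma D/\rho .
\end{equation}
SAPA is built from two procedures, in which $q\in(0,1/2]$ is a failure probability.

\medskip
\noindent\textbf{Procedure $\mathrm{Feas}(x,q)$.} Starting from $x\in\Y$, make $r=\lceil\kappa\ln(1+(128HD)^2/q)\rceil$ updates
\[
x\leftarrow\Pi_\Y\Big(x-\frac{(h(x,\xi))_+}{B_h^2}\nabla h(x,\xi)\Big),
\]
each with a fresh $\xi\sim\mathbf P$, and return the last point.

\medskip
\noindent\textbf{Procedure $\mathrm{Step}(y,M,\eta,q)$.} Make $N=m\lceil\log_2(1/q)\rceil$ constraint calls at $y\in\Y$ and form
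\[
\cP=\{x\in\Y:\ \ell(x;y,\xi_i)\le0,\ i=1:N\}.
\]
By \eqref{eq:lin}, $\X\subseteq\cP$. For $w\in\Y$, let $l_w(x)=f(w)+\ip{\nabla f(w)}{x-w}+\frac\mu2\|x-w\|^2$. Starting from $l^1=l_y$, let $w_j$ and $\nu_j$ be the minimizer and the minimum of $l^j+\frac M2\|\cdot-y\|^2$ over $\cP$, and put
\[
l^{j+1}=(1-\alpha_j)l^j+\alpha_jl_{w_j},\qquad\alpha_j=\frac2{j+1}.
\]
Return $(x^+,\nu)=(w_j,\nu_j)$ for $j=1+\lceil8B_f^2/(M\eta)\rceil$. In the \emph{smooth variant}, where $\nabla f$ is $L_f$-Lipschitz on $\Y$ and $M\ge64L_f$, return $(w_1,\nu_1)$ instead.

\medskip
\noindent Each $w_j$ costs one subgradient of $f$ and one projection onto $\cP$, but no further constraint call. The main algorithm keeps a stack of records $(x_k,z_k,\tau_k)$. Its inputs are $\eps$, a failure probability $\delta\in(0,1)$, and parameters $M,T,\theta_k,\omega,\eta_t$, which are specified in Section 4.

\begin{center}
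\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1 (SAPA)}

Choose $x_0=z_0\in\Y$. Set $\tau_0=f(x_0)+B_fD+MD^2/2$ and $q=\frac13(\delta/8)^4$.

\smallskip
\textit{Phase I.} For $t=1:T$, let $k$ be the index of the top record and compute
\begin{align*}
&x=\mathrm{Feas}(x_k,q),\qquad z=\mathrm{Feas}(z_k,q),\qquad
y=\frac{(1-\theta_k)x+\theta_k(1-\omega)z}{1-\theta_k\omega},\\
&(x^+,\nu)=\mathrm{Step}(y,M,\eta_t,q),\qquad g=M(y-x^+).
\end{align*}
If $\nu+\ip g{x-y}>\tau_k$, delete record $k$. Otherwise, add the record
\[
x_{k+1}=x^+,\quad
z_{k+1}=\Pi_\Y\Big((1-\omega)z+\omega y-\frac g{4M\theta_k}\Big),\quad
\tau_{k+1}=\nu-\frac{\|g\|^2}{8M}+5\eta_t .
\]

\textit{Phase II.} Let $K$ be the index of the top record. Set $\hat x_0=x_K$,
$J=\max\{1,\lceil\log_2(B_f^2/(M\eps))\rceil\}$ and $q'=\delta/(4J)$.
For $j=0:J-1$, let $\hat x_{j+1}$ be the point returned by
\[
\mathrm{Step}\big(\mathrm{Feas}(\hat x_j,q'),\ 2^jM,\ 2^{-j/2}\eps/70,\ q'\big).
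\]
Return $\hat x_J$.
}}
\end{center}

\noindent Phase I is an accelerated inexact proximal point scheme in the spirit of \cite{Gul,MonSva}, with $\X$ replaced by $\cP$. The number $\tau_k$ is a claimed upper bound on $F_M(x_k)$. An unlucky batch can make this claim false, and the deletion test lets later batches undo the damage. Backtracking of this kind is a classical device in computing with noisy information \cite{Fei}. Here it keeps the batch size in Phase I independent of $\eps$. Phase II turns a small envelope gap into an $\eps$-solution.

We first record the properties of the two procedures. Both lemmas use known arguments. The first follows \cite{Pol,Ned}; see also \cite[Lemma 3.1]{ChaNed}.

\begin{lemma}\label{le:feas}
The point $x'=\mathrm{Feas}(x,q)$ satisfies $\|x'-p\|\le\|x-p\|$ for all $p\in\X$. In particular, $F_M(x')\le F_M(x)$ for all $M>0$. With probability at least $1-q$, we also have $H\dist(x',\X)\le1/128$.
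\end{lemma}

\begin{proof}
For $p\in\X$, convexity gives $\ip{\nabla h(x,\xi)}{x-p}\ge h(x,\xi)$. Hence one update decreases $\|x-p\|^2$ by at least $(h(x,\xi))_+^2/B_h^2$. This proves the first two claims. Taking $p=\Pi_\X(x)$ and using Assumption~\ref{as:reg}, each update multiplies the expected squared distance to $\X$ by at most $1-1/\kappa$. Thus $\E[\dist^2(x',\X)]\le D^2e^{-r/\kappa}$, and Markov's inequality gives the last claim.
\end{proof}

\noindent The loop inside $\mathrm{Step}$ is a dual conditional gradient method \cite{Bach}. Running it on a fixed batch is a form of gradient sliding \cite{Lan}.

\begin{lemma}\label{le:model}
Let $(x^+,\nu)=\mathrm{Step}(y,M,\eta,q)$ and $\varphi=f+\frac M2\|\cdot-y\|^2$. Then, for every batch,
\begin{align}
\varphi(w)&\ge\nu+\frac{M+\mu}2\|w-x^+\|^2\qquad\forall w\in\cP,\label{eq:low}\\
\min_\cP\varphi&\le\nu+\eta+\frac M{128}\|x^+-y\|^2.\label{eq:up}
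\end{align}
\end{lemma}

\begin{proof}
Each $l^j$ is a convex combination of functions $l_w$. So $l^j\le f$ on $\Y$, and $l^j+\frac M2\|\cdot-y\|^2$ is $(M+\mu)$-strongly convex. This gives \eqref{eq:low}. In the smooth variant, \eqref{eq:up} follows from $f(x^+)\le l_y(x^+)+\frac{L_f}2\|x^+-y\|^2$.

In the general case, $l_w-l_{w'}$ is affine with slope $s-\mu(w-w')$, where $s=\nabla f(w)-\nabla f(w')$. Since $\ip s{w-w'}\ge\mu\|w-w'\|^2$, this slope has norm at most $\|s\|\le2B_f$. The same bound holds for the slope of $l_{w_j}-l^j$, whose value at $w_j$ is $\varphi(w_j)-\nu_j$. Therefore
\begin{align*}
\nu_{j+1}&\ge\min_{x\in\cP}\Big\{\nu_j+\frac M2\|x-w_j\|^2+\alpha_j(\varphi(w_j)-\nu_j)-2\alpha_jB_f\|x-w_j\|\Big\}\\
&\ge\nu_j+\alpha_j(\varphi(w_j)-\nu_j)-2\alpha_j^2B_f^2/M .
\end{align*}
The gaps $e_j=\min_\cP\varphi-\nu_j$ thus obey $e_{j+1}\le(1-\alpha_j)e_j+2\alpha_j^2B_f^2/M$. As $\alpha_1=1$, induction gives $e_j\le8B_f^2/(M(j+1))$ for $j\ge2$. At the returned index this is at most $\eta$.
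\end{proof}

\noindent It remains to understand how well $\cP$ approximates $\X$. For the rest of this section, fix $p\in\X$. Let $\cN=N_\X(p)$, let $\cT$ be its polar cone, and define
\[
a(\xi)=\begin{cases}\nabla h(p,\xi),&\text{if }h(p,\xi)=0,\\0,&\text{otherwise.}\end{cases}
\]
Then $a(\xi)\in\cN$, $\|a(\xi)\|\le B_h$ and $N_\Y(p)\subseteq\cN$. The next lemma is the usual passage from an error bound to bounded multipliers, in mean-square form.

\begin{lemma}\label{le:mult}
For every $b\in\cN$ there is a measurable $\lambda:\Omega\to\R_+$ such that
\[
\E[\lambda^2]\le c\|b\|^2\qquad\text{and}\qquad b-\E[\lambda a]\in N_\Y(p).
\]
Moreover, if $w\in\cT$ and $\ip bw=0$, then $\lambda\ip aw=0$ almost surely.
\end{lemma}

\begin{proof}
Let $v\in\Y-p$ and $t\in(0,1]$. Since $b\in\cN$, we have $t\ip bv\le\|b\|\dist(p+tv,\X)$. The ratio $(h(p+tv,\xi))_+/t$ is at most $B_h\|v\|$ and tends to $(\ip{a(\xi)}v)_+$ as $t\downarrow0$. Assumption~\ref{as:reg} and dominated convergence yield
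\begin{equation}\label{eq:supp}
\ip bv\le\sqrt c\,\|b\|\,\big(\E[(\ip av)_+^2]\big)^{1/2}.
\end{equation}
By homogeneity and continuity, \eqref{eq:supp} holds on the closed cone generated by $\Y-p$, which is the polar of $N_\Y(p)$.

The right side of \eqref{eq:supp} is the support function of $\mathcal K=\{\E[\lambda a]:\lambda\ge0,\ \E[\lambda^2]\le c\|b\|^2\}$. This set is convex and compact, being the image of a weakly compact convex subset of $L^2(\mathbf P)$ under a bounded linear map into $\R^n$. If $b$ were outside the closed convex set $\mathcal K+N_\Y(p)$, a separating vector would lie in the polar of $N_\Y(p)$ and violate \eqref{eq:supp}. This proves the first claim.

For the second, write $0=\ip bw=\E[\lambda\ip aw]+\ip{b-\E[\lambda a]}w$. Both the integrand and the last term are nonpositive, so the integrand vanishes almost surely.
\end{proof}

\noindent We can now prove the sampling theorem. Replacing $\E[\lambda a]$ by a sample mean, as in Maurey's empirical method \cite{Pis}, leaves an error of order $m^{-1/2}$. Used directly, this would force $m$ to grow as $\eps$ decreases. We apply Lemma~\ref{le:mult} twice: first to each constraint gradient, and then to an arbitrary normal vector. By complementarity, the sampling errors act only on the normal component of a direction, and there they can be absorbed.

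\begin{theorem}\label{th:sample}
Let $(m,H)$ be given by \eqref{eq:general}, or by \eqref{eq:round} if $\X$ contains a ball of radius $\rho$. Fix $p\in\X$ and $y\in\Y$, and draw $\xi_1,\dots,\xi_m$ independently from $\mathbf P$. With probability at least $1/2$, every $x\in\Y$ with $\ell(x;y,\xi_i)\le0$ for $i=1:m$ satisfies
\begin{equation}\label{eq:sample}
\ip u{x-p}\le\frac H2\|u\|\,\|x-y\|^2\qquad\forall u\in N_\X(p).
\end{equation}
\end{theorem}

\begin{proof}
Write $a_i=a(\xi_i)$. Any $x$ as in the statement satisfies
\begin{equation}\label{eq:ai}
\ip{a_i}{x-p}\le\frac{L_{\xi_i}}2\|x-y\|^2,\qquad i=1:m.
\end{equation}
This is trivial if $a_i=0$. Otherwise $h(p,\xi_i)=0$, so $\ip{a_i}{x-p}\le h(x,\xi_i)$ by convexity, and \eqref{eq:lin} applies.

\medskip
\noindent\textit{Case (i): the choice \eqref{eq:general}.} For $v\in\Y-p$, let $v=v_\cT+v_\cN$ be the Moreau decomposition, with $v_\cT=\Pi_\cT(v)$, $v_\cN=\Pi_\cN(v)$ and $\ip{v_\cT}{v_\cN}=0$. Define
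\[
A(v)=\Big(\frac1m\sum_{i=1}^m(\ip{a_i}v)_+^2\Big)^{1/2},\qquad
Q(v)=A(v)^2+\frac{B_h^2}m\|v_\cN\|^2 .
\]
For $b\in\cN$, with the convention $\sup\emptyset=0$, let
\[
Z(b)=\sup\Big\{\frac{(\ip bv)_+^2}{Q(v)}:\ v\in\Y-p,\ v_\cN\ne0,\ \ip b{v_\cT}=0\Big\}.
\]
If we restrict the supremum to $\|v_\cN\|\ge1/j$, it is upper semicontinuous in $(b,a_1,\dots,a_m)$ by compactness. Letting $j\to\infty$ shows that $Z$ is jointly Borel measurable.

We first bound the mean of $Z(b)$ for a fixed $b\in\cN$. Take $\lambda$ from Lemma~\ref{le:mult} and put
\[
e=\E[\lambda a]-\frac1m\sum_{i=1}^m\lambda(\xi_i)a_i,\qquad\text{so that}\qquad
\E[\|e\|^2]\le\frac{B_h^2\,\E[\lambda^2]}m .
\]
Choose finitely many elements of $\{w\in\cT:\ip bw=0\}$ that span the same subspace as this set. Applying the last part of Lemma~\ref{le:mult} to them shows that, almost surely, $e$ is orthogonal to the whole set. Then, for every $v$ in the definition of $Z(b)$,
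\begin{align*}
\ip bv&\le\ip{\E[\lambda a]}v=\frac1m\sum_{i=1}^m\lambda(\xi_i)\ip{a_i}v+\ip e{v_\cN}\\
&\le\Big(\frac1m\sum_{i=1}^m\lambda(\xi_i)^2+\frac{m\|e\|^2}{B_h^2}\Big)^{1/2}Q(v)^{1/2}.
\end{align*}
The first inequality uses $b-\E[\lambda a]\in N_\Y(p)$, and the second is Cauchy--Schwarz. Hence $\E[Z(b)]\le2\E[\lambda^2]\le2c\|b\|^2$.

Now let $\bar Z=\int Z(a(\xi))\,d\mathbf P(\xi)$, which is a function of the sample. By Tonelli's theorem, $\E[\bar Z]\le2\kappa$. Markov's inequality, used twice, shows that with probability at least $1/2$,
\begin{equation}\label{eq:event}
\bar Z\le8\kappa\qquad\text{and}\qquad\frac1m\sum_{i=1}^mL_{\xi_i}^2\le4\bar L^2 .
\end{equation}
Fix a sample satisfying \eqref{eq:event}. Expectations below are over a new index $\xi$ only. Take any $v\in\Y-p$ with $v_\cN\ne0$, and apply Lemma~\ref{le:mult} with $b=v_\cN$ and $w=v_\cT$. The resulting $\lambda$ vanishes almost surely outside $\{\xi:\ip{a(\xi)}{v_\cT}=0\}$. On this set, $(\ip{a(\xi)}v)_+^2\le Z(a(\xi))Q(v)$ by the definition of $Z$. Consequently,
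\[
\|v_\cN\|^2=\ip{v_\cN}v\le\E[\lambda\ip av]\le\sqrt c\,\|v_\cN\|\,\big(\bar Z\,Q(v)\big)^{1/2}.
\]
It follows that
\[
\|v_\cN\|^2\le8c\kappa A(v)^2+\frac{8\kappa^2}m\|v_\cN\|^2 .
\]
Since $m\ge16\kappa^2$, we obtain $\|v_\cN\|\le4\sqrt{c\kappa}\,A(v)$ for all $v\in\Y-p$. For $v=x-p$, relations \eqref{eq:ai} and \eqref{eq:event} give $A(v)\le\bar L\|x-y\|^2$. Therefore, for $u\in\cN$,
\[
\ip uv\le\ip u{v_\cN}\le4\sqrt\kappa\,\Gamma\,\|u\|\,\|x-y\|^2,
\]
which is \eqref{eq:sample}.

\medskip
\noindent\textit{Case (ii): the choice \eqref{eq:round}.} Let $x^\circ$ be the center of the ball. Then $\ip b{p-x^\circ}\ge\rho\|b\|$ for all $b\in\cN$. So $\cN$ is pointed, and each of its elements is a finite sum of vectors on extreme rays. Let $\mathcal B$ be the set of unit vectors on extreme rays of $\cN$ that do not belong to $N_\Y(p)$.

For $b\in\mathcal B$, write $b=\E[\lambda a]+b_0$ with $b_0\in N_\Y(p)$, as in Lemma~\ref{le:mult}. For every event $S$, both $\E[\lambda a1_S]$ and $b-\E[\lambda a1_S]$ lie in $\cN$. Extremality gives $\E[\lambda a1_S]\in\R_+b$ for every $S$, and hence $\lambda a\in\R_+b$ almost surely. Likewise $b_0\in\R_+b$, so $b_0=0$ because $b\notin N_\Y(p)$. Let $\Omega_b$ be the set of $\xi$ for which $a(\xi)$ is a positive multiple of $b$. Then $1=\E[\lambda\|a\|1_{\Omega_b}]$, and Cauchy--Schwarz gives
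\[
\E[\|a\|^21_{\Omega_b}]\ge1/c .
\]
The sets $\Omega_b$ are disjoint, so $\mathcal B$ has at most $\kappa$ elements.

The indices with $L_\xi>\sqrt2\,\Gamma\|a(\xi)\|$ contribute at most $1/(2c)$ to $\E[\|a\|^2]$. Hence the set $\Omega_b'=\{\xi\in\Omega_b:L_\xi\le\sqrt2\,\Gamma\|a(\xi)\|\}$ has probability at least $1/(2\kappa)$. The sample meets every $\Omega_b'$ with probability at least $1-\kappa e^{-m/(2\kappa)}\ge1/2$. In that event, \eqref{eq:ai} gives $\ip b{x-p}\le\Gamma\|x-y\|^2/\sqrt2$ for all $b\in\mathcal B$.

Finally, write $u\in\cN$ as $u=u_0+\sum_{b\in\mathcal B}\gamma_bb$ with $u_0\in N_\Y(p)$ and $\gamma_b\ge0$. Then $\rho\sum_b\gamma_b\le\ip u{p-x^\circ}\le D\|u\|$ and $\ip{u_0}{x-p}\le0$. This proves \eqref{eq:sample}.
\end{proof}

\section{Convergence analysis of SAPA}

Throughout this section the parameters satisfy
\begin{equation}\label{eq:par}
M>0,\quad M\ge\max\{\mu,128HB_f\},\quad\theta_k\in(0,1],\quad\omega\in[0,1),\quad8M\theta_k\omega\le\mu .
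\end{equation}
The first lemma shows that $\mathrm{Step}$ always gives correct lower bounds. Only its upper bound can fail.

\begin{lemma}\label{le:step}
Let $y\in\Y$, $(x^+,\nu)=\mathrm{Step}(y,M,\eta,q)$ and $g=M(y-x^+)$. For every batch,
\begin{align}
F_M(x)&\ge\nu+\ip g{x-y}\qquad\forall x\in\R^n,\label{eq:cut}\\
f^*&\ge\nu+\ip g{x^*-y}+\frac\mu4\|x^*-y\|^2.\label{eq:cutstar}
\end{align}
If $H\dist(y,\X)\le1/128$, then with probability at least $1-q$,
\begin{equation}\label{eq:desc}
F_{2M}(x^+)\le\nu-\frac{\|g\|^2}{8M}+5\eta .
\end{equation}
\end{lemma}

\begin{proof}
Since $\X\subseteq\cP$, expanding the square in \eqref{eq:low} gives
\[
f(w)\ge\nu+\ip g{w-y}+\frac{\|g\|^2}{2M}+\frac\mu2\|w-x^+\|^2\qquad\forall w\in\X .
\]
Add $\frac M2\|w-x\|^2$ and use $\ip g{w-x}+\frac{\|g\|^2}{2M}+\frac M2\|w-x\|^2\ge0$ to get \eqref{eq:cut}. For \eqref{eq:cutstar}, take $w=x^*$. Then use $\frac{\|g\|^2}{2M}\ge\frac\mu2\|y-x^+\|^2$ and $\|x^*-y\|^2\le2\|x^*-x^+\|^2+2\|y-x^+\|^2$.

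Let $p$ minimize $\varphi=f+\frac M2\|\cdot-y\|^2$ over $\X$. This point does not depend on the batch. The batch consists of $\lceil\log_2(1/q)\rceil$ independent blocks of size $m$. By Theorem~\ref{th:sample}, with probability at least $1-q$, inequality \eqref{eq:sample} holds for all $x\in\cP$. Assume that it does.

By optimality of $p$, there is $s\in\partial f(p)$ with $u:=M(y-p)-s\in N_\X(p)$. Thus $p=\Pi_\X(y-s/M)$ and
\[
H\|u\|=HM\dist(y-s/M,\X)\le HM\dist(y,\X)+HB_f\le M/64 .
\]
Put $d=\|x^+-y\|$ and $\Delta=\eta+Md^2/128$, and let $w$ minimize $\varphi$ over $\cP$. Lemma~\ref{le:model} gives $\varphi(w)\le\nu+\Delta$ and $M\|w-x^+\|^2\le2\Delta$. Hence $M\|w-y\|^2\le4\Delta+2Md^2$. Since $-u\in\partial\varphi(p)$, we obtain from \eqref{eq:sample} that
\begin{align*}
\varphi(p)-\nu&\le\varphi(w)-\nu+\ip u{w-p}\le\Delta+\frac M{128}\|w-y\|^2\\
&\le\frac{33}{32}\Delta+\frac{Md^2}{64}\le\Delta':=\frac54\eta+\frac{Md^2}{32}.
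\end{align*}
Now \eqref{eq:low} at $p$ gives $M\|p-x^+\|^2\le2\Delta'$. Using also $\|p-y\|^2\ge d^2/2-\|p-x^+\|^2$, we conclude that
\[
F_{2M}(x^+)\le\varphi(p)-\frac M2\|p-y\|^2+M\|p-x^+\|^2\le\nu+4\Delta'-\frac{Md^2}4=\nu+5\eta-\frac{Md^2}8 .
\]
This is \eqref{eq:desc}, because $\|g\|=Md$.
\end{proof}

\noindent From now on, $(x_k,z_k,\tau_k)_{k=0}^K$ denotes the stack at the end of Phase I. We write $t_k$ for the iteration that created its record $k$, with $t_0=0$. The following recurrence holds for every outcome of the sampling.

\begin{lemma}\label{le:rec}
For $k=0:K-1$ we have
\begin{equation}\label{eq:rec}
\begin{split}
\tau_{k+1}-f^*+2M\theta_k^2\|z_{k+1}-x^*\|^2\le{}&(1-\theta_k)(\tau_k-f^*)\\
&+2M\theta_k^2(1-\omega)\|z_k-x^*\|^2+5\eta_{t_{k+1}} .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $x,z,y,\nu,g$ be the quantities computed at iteration $t_{k+1}$. Put $\theta=\theta_k$ and $\tilde z=(1-\omega)z+\omega y$, so that $y=(1-\theta)x+\theta\tilde z$. Record $k$ passed the test at this iteration. Together with \eqref{eq:cutstar}, this gives
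\begin{align*}
\nu&=(1-\theta)(\nu+\ip g{x-y})+\theta(\nu+\ip g{\tilde z-y})\\
&\le(1-\theta)\tau_k+\theta f^*+\theta\ip g{\tilde z-x^*}-\frac{\theta\mu}4\|y-x^*\|^2 .
\end{align*}
Since $\Pi_\Y$ is nonexpansive,
\[
2M\theta^2\|z_{k+1}-x^*\|^2\le2M\theta^2\|\tilde z-x^*\|^2-\theta\ip g{\tilde z-x^*}+\frac{\|g\|^2}{8M}.
\]
Add these two inequalities and use the definition of $\tau_{k+1}$. By convexity and Lemma~\ref{le:feas}, $\|\tilde z-x^*\|^2\le(1-\omega)\|z_k-x^*\|^2+\omega\|y-x^*\|^2$. The resulting coefficient of $\|y-x^*\|^2$ is $2M\theta^2\omega-\theta\mu/4$, which is nonpositive by \eqref{eq:par}.
\end{proof}

\noindent Next, we show that the stack grows at a linear rate and ends with a true claim.

\begin{lemma}\label{le:stack}
With probability at least $1-\delta/2$,
\begin{equation}\label{eq:stack}
F_M(x_K)\le\tau_K\qquad\text{and}\qquad K-k\ge\frac{T-t_k}2\quad\forall k=0:K .
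\end{equation}
\end{lemma}

\begin{proof}
Call a record $(x',z',\tau')$ \emph{valid} if $F_M(x')\le\tau'$. The initial record is valid, since $F_M(x_0)\le f^*+MD^2/2\le\tau_0$. A valid record is never deleted. Indeed, when it is on top, \eqref{eq:cut} and Lemma~\ref{le:feas} give
\[
\nu+\ip g{x-y}\le F_M(x)\le F_M(x')\le\tau' .
\]
In particular, the stack is never empty.

Call an iteration \emph{bad} if \eqref{eq:desc} fails in it. Since $F_M\le F_{2M}$, only a bad iteration can create an invalid record. The point $y$ is a convex combination of $x$ and $z$, and $\dist(\cdot,\X)$ is convex. So, by Lemmas~\ref{le:feas} and~\ref{le:step}, an iteration is bad with conditional probability at most $3q$, whatever the past. Any prescribed $i$ iterations are therefore all bad with probability at most $(3q)^i$. The probability that at least $j/4$ of the last $j$ iterations are bad is at most $2^j(3q)^{j/4}=(\delta/4)^j$. Summing over $j$, with probability at least $1-\delta/2$ the following holds: for every $j=1:T$, fewer than $j/4$ of the last $j$ iterations are bad.

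Assume this event, fix $k$, and let $j=T-t_k$. Record $k$ survives the last $j$ iterations. Every record deleted during them was therefore also created during them, and it was invalid. So there are at most $j/4$ deletions among these iterations. All the others add a record, which gives $K-k\ge j-2(j/4)=j/2$.

For $k=K$, this inequality forces $t_K=T$. Iteration $T$ is not bad, by the case $j=1$, so record $K$ is valid.
\end{proof}

\noindent The last preliminary lemma deals with Phase II.

\begin{lemma}\label{le:final}
Suppose that $F_M(\hat x_0)\le f^*+\eps/4$. Then, with probability at least $1-\delta/2$, the point $\hat x_J$ is an $\eps$-solution and $F_M(\hat x_J)\le f^*+\eps/2$. Phase II always uses $\cO(J+B_f^2/(M\eps))$ subgradients.
\end{lemma}

\begin{proof}
By Lemmas~\ref{le:feas} and~\ref{le:step}, inequality \eqref{eq:desc} holds in all $J$ steps with probability at least $1-2Jq'=1-\delta/2$. Combine it with \eqref{eq:cut} at $x=y$ and with Lemma~\ref{le:feas} to get
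\[
F_{2^{j+1}M}(\hat x_{j+1})\le F_{2^jM}(\hat x_j)+2^{-j/2}\eps/14 .
\]
The added terms sum to less than $\eps/4$. Let $M'=2^JM\ge B_f^2/\eps$. Then $F_M(\hat x_J)\le F_{M'}(\hat x_J)\le f^*+\eps/2$. So there is $p\in\X$ such that $d=\|\hat x_J-p\|$ satisfies $f(p)+M'd^2/2\le f^*+\eps/2$. As $f(p)\ge f^*$, we get $B_fd\le\eps$. Moreover,
\[
f^*-\eps\le f(p)-B_fd\le f(\hat x_J)\le f(p)+B_fd\le f(p)+\frac{M'd^2}2+\frac{B_f^2}{2M'}\le f^*+\eps .
\]
Finally, step $j$ uses at most $2+560\cdot2^{-j/2}B_f^2/(M\eps)$ subgradients.
\end{proof}

\noindent To count constraint calls, put
\[
W=m+\kappa\ln(2+HD).
\]
This number does not depend on $\eps$. Since $m\ge\kappa$, each use of $\mathrm{Feas}$ or $\mathrm{Step}$ makes $\cO(W\ln(1/q))$ calls. Thus the two phases make, respectively,
\begin{equation}\label{eq:calls}
\cO\big(WT\ln(2/\delta)\big)\qquad\text{and}\qquad\cO\big(WJ\ln(2J/\delta)\big)
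\end{equation}
constraint calls.

\subsection{Convergence rates for SAPA under convex objective}

Let $\omega=0$ and $\theta_0=1$, and define $\theta_k\in(0,1)$ by $\theta_k^2=(1-\theta_k)\theta_{k-1}^2$ for $k\ge1$. Choose
\begin{equation}\label{eq:parconv}
M=128HB_f+\frac\eps{D^2},\qquad T=\big\lceil16D\sqrt{M/\eps}\,\big\rceil,\qquad\eta_t=\frac\eps{40T}.
\end{equation}

\begin{theorem}\label{th:convex}
Let Assumptions~\ref{as:f} (with $\mu=0$), \ref{as:h} and~\ref{as:reg} hold, and run SAPA with the parameters above. With probability at least $1-\delta$, its output is an $\eps$-solution. It makes
\[
\cO\Big(W\Big(1+D\sqrt{\frac{HB_f}\eps}\Big)\ln\frac2\delta+WJ\ln\frac{2J}\delta\Big)
\]
constraint calls, where $J\le1+2\log_2(B_fD/\eps)$, and it uses $\cO(B_f^2D^2/\eps^2+T)$ subgradients.

If $\nabla f$ is $L_f$-Lipschitz on $\Y$, add $64L_f$ to $M$ and use the smooth variant. Then the guarantee and the bound on the constraint calls hold with $HB_f+L_f$ in place of $HB_f$, and only $T+J$ gradients and projections onto sets $\cP$ are needed.
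\end{theorem}

\begin{proof}
Conditions \eqref{eq:par} hold. The definition of $\theta_k$ gives $1/\theta_k\ge1/\theta_{k-1}+1/2$. So the sequence decreases and $\theta_k\le2/(k+2)$. Assume \eqref{eq:stack}; in particular, $T/2\le K\le T$. Divide \eqref{eq:rec} by $\theta_k^2$ and sum over $k$. The sum telescopes exactly, and $\tau_0$ drops out because $\theta_0=1$. We obtain
\[
\frac{\tau_K-f^*}{\theta_{K-1}^2}\le2MD^2+\frac\eps{8T}\sum_{k=0}^{K-1}\frac1{\theta_k^2}.
\]
Therefore
\[
F_M(x_K)-f^*\le\tau_K-f^*\le\frac{8MD^2}{(K+1)^2}+\frac{K\eps}{8T}\le\frac{32MD^2}{T^2}+\frac\eps8\le\frac\eps4 .
\]
Lemmas~\ref{le:stack} and~\ref{le:final} now give the guarantee, and \eqref{eq:calls} gives the number of constraint calls.

Since $M\ge\eps/D^2$, we have $T\le17D\sqrt{M/\eps}$ and $B_f^2/(M\eps)\le B_f^2D^2/\eps^2$. The second inequality bounds $J$ and the subgradients of Phase II. Phase I uses at most $2T+320B_f^2T^2/(M\eps)=\cO(T+B_f^2D^2/\eps^2)$ subgradients. The argument is the same in the smooth variant, where each $\mathrm{Step}$ uses one gradient and one projection.
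\end{proof}

\noindent For fixed problem constants and fixed $\delta$, SAPA thus makes $\cO(\eps^{-1/2})$ constraint calls. Equivalently, a budget of $k$ calls gives $|f(\hat x_J)-f^*|=\cO(k^{-2})$ and $\dist^2(\hat x_J,\X)=\cO(k^{-4})$. The corresponding bounds in \cite{SMBA}, which hold in expectation, are both of order $k^{-1/2}\ln k$.

\subsection{Convergence rates for SAPA under strongly convex objective}

Now let $\mu>0$. Choose
\begin{equation}\label{eq:parstrong}
\begin{gathered}
M=128HB_f+\mu,\qquad\theta_k=\omega=\theta:=\sqrt{\frac\mu{8M}},\qquad\Delta_0=2B_fD+MD^2,\\
T=\Big\lceil\frac2\theta\ln\frac{8\Delta_0}\eps\Big\rceil,\qquad\eta_t=\frac{\theta\eps}{200}\,e^{\theta(T-t)/4}.
\end{gathered}
\end{equation}

\begin{theorem}\label{th:strong}
Let Assumptions~\ref{as:f} (with $\mu>0$), \ref{as:h} and~\ref{as:reg} hold, and run SAPA with the parameters \eqref{eq:parstrong}. With probability at least $1-\delta$, both of the following hold.
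\begin{itemize}
\item[(i)] Phase I gives $\mu\|x_K-x^*\|^2\le\eps$, using
\[
\cO\Big(W\sqrt{1+\frac{HB_f}\mu}\;\ln\frac{\Delta_0}\eps\;\ln\frac2\delta\Big)
\]
constraint calls.
\item[(ii)] Phase II gives an $\eps$-solution with $\mu\|\hat x_J-x^*\|^2\le2\eps$. It uses $\cO(WJ\ln(2J/\delta))$ further calls, where $J\le1+(\log_2(B_f^2/(\mu\eps)))_+$.
\end{itemize}
The number of subgradients is $\cO(B_f^2/(\mu\eps)+T)$. The statement about smooth objectives in Theorem~\ref{th:convex} applies here as well.
\end{theorem}

\begin{proof}
Conditions \eqref{eq:par} hold. Let $\Psi_k=\tau_k-f^*+\frac\mu4\|z_k-x^*\|^2$. Then $\Psi_0\le\Delta_0$, and \eqref{eq:rec} reads $\Psi_{k+1}\le(1-\theta)\Psi_k+5\eta_{t_{k+1}}$. Assume \eqref{eq:stack}. The times $t_k$ are distinct and $\sum_{i\ge0}e^{-\theta i/4}\le5/\theta$. Hence
\begin{align*}
F_M(x_K)-f^*\le\Psi_K&\le(1-\theta)^K\Delta_0+5\sum_{k=1}^K(1-\theta)^{K-k}\eta_{t_k}\\
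&\le e^{-\theta T/2}\Delta_0+5\sum_{t=1}^Te^{-\theta(T-t)/2}\eta_t\le\frac\eps8+\frac\eps8 .
\end{align*}
By strong convexity and $M\ge\mu$, every $x$ satisfies
\[
F_M(x)-f^*\ge\min_{p}\Big\{\frac\mu2\|p-x^*\|^2+\frac\mu2\|p-x\|^2\Big\}=\frac\mu4\|x-x^*\|^2 .
\]
Together with Lemmas~\ref{le:stack} and~\ref{le:final} and the counts \eqref{eq:calls}, this proves (i) and (ii). The number of subgradients in Phase I is at most
\[
2T+\sum_{t=1}^T\frac{8B_f^2}{M\eta_t}\le2T+\frac{8000B_f^2}{M\theta^2\eps}=2T+\cO\Big(\frac{B_f^2}{\mu\eps}\Big).
\]
Lemma~\ref{le:final} and $M\ge\mu$ cover Phase II. The smooth variant is handled as before.
\end{proof}

\noindent With $\cO(k)$ subgradients, SAPA therefore reaches $\|\hat x_J-x^*\|^2=\cO(k^{-1})$ and $\dist^2(\hat x_J,\X)=\cO(k^{-2})$. These are the orders proved for SMBA in \cite{SMBA}. SMBA spends $k$ constraint calls on them, whereas SAPA spends $\cO(\ln k\,\ln\ln k)$.

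\section{Lower complexity bounds}

We now show that the orders $\eps^{-1/2}$ and $\ln(1/\eps)$ cannot be improved by any dimension-free bound. A method may be randomized, may know $f$ and $\Y$, and may do unlimited computation. Its queries and its output lie in $\Y$. We use Nesterov's chain function \cite{Nes}, flattened and randomly rotated as by Woodworth and Srebro \cite{WooSre}, and place it in a constraint that is rarely sampled.

\begin{theorem}\label{th:lower}
Let $\kappa\ge2$ and $D,B_f,\Gamma>0$ with $\Gamma D\le2$. Let $0\le\mu\le B_f/(2D)$, and let $k\ge1$ be an integer. If $n$ is large enough, then for every method making at most $\kappa k/8$ constraint calls there is an instance of \eqref{eq:prob} with the following properties. It satisfies Assumptions~\ref{as:f}--\ref{as:reg} with these constants, its feasible set contains a ball of radius $D/4$, and with probability at least $1/2$ the output $\hat x$ satisfies
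\begin{align*}
\max\{f(\hat x)-f^*,\ B_f\dist(\hat x,\X)\}&\ge\frac{\Gamma B_fD^2}{2^{13}k^2}&&\text{if }\mu=0,\\
\|\hat x-x^*\|&\ge\frac D{16\sqrt k}\exp\Big(-3k\sqrt{\frac\mu{\Gamma B_f}}\Big)&&\text{if }\mu>0 .
\end{align*}
\end{theorem}

\begin{proof}
\textit{The instances.} Write $x=(s,z)\in\R\times\R^{n-1}$. Put $R=D/4$ and $\Y=[0,3R]\times\{z:\|z\|\le R\}$. For orthonormal $e_1,\dots,e_k\in\R^{n-1}$, let $w_i=\ip{e_i}z$ for $i=1:k$, and let $w_0=R/(2\sqrt k)$. For a small $\gamma>0$, fixed below independently of $n$ and of the $e_i$, define
\[
\Phi(z)=\frac\Gamma8\sum_{i=1}^k\big(|w_{i-1}-w_i|-\gamma\big)_+^2 .
\]
This function is convex with $\Gamma$-Lipschitz gradient. It vanishes at $w_0\sum_ie_i$, a point of norm $R/2$. Since $\Gamma R\le1/2$, we have $\|\nabla\Phi(z)\|\le1$ and $0\le\Phi(z)\le R$ for $\|z\|\le R$. Let $\Omega=\{0,1\}$, $\mathbf P(\xi=1)=2/\kappa$, and
\[
h(x,\xi)=\xi\,(\Phi(z)-s),\qquad f(x)=\frac{B_f}2s+\frac\mu2\|x\|^2 .
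\]
As $(\Phi(z),z)\in\X$, we have $\dist(x,\X)\le(\Phi(z)-s)_+$ on $\Y$. So the assumptions hold with $B_h=\sqrt2$, $c=\kappa/2$, $L_\xi=\xi\Gamma$ and $\sqrt c\,\bar L=\Gamma$. The ball of radius $R$ around $(2R,0)$ is feasible.

\medskip
\noindent\textit{The last direction stays hidden.} Draw $(e_1,\dots,e_k)$ uniformly at random. We may assume that the method makes exactly $\lfloor\kappa k/8\rfloor$ calls. The number $r$ of calls with $\xi=1$ has mean at most $k/4$, so $r\le k-1$ with probability at least $3/4$. Condition on such a sequence of indices and on the random seed of the method.

Consider a modified run, in which the $j$th call with $\xi=1$ is answered using only the first $j$ terms of $\Phi$. Let $z^1,\dots,z^r$ be the $z$-components of these queries, and let $z^{r+1}$ be that of the output. Then $z^j$ is a function of $e_1,\dots,e_{j-1}$. Given these vectors, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. Thus $\E[\ip{e_i}{z^j}^2]\le R^2/(n-k)$. If $n\ge k+16k^2R^2/\gamma^2$, Markov's inequality and a union bound give, with probability at least $3/4$,
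\[
|\ip{e_i}{z^j}|\le\gamma/2\qquad\text{for all }j\le r+1\text{ and }i\ge j .
\]
In that event the omitted terms and their gradients vanish at every query, so the modified run coincides with the true run. Hence the output satisfies $|w_k|\le\gamma/2$ with probability at least $1/2$. By averaging, this also holds for some fixed choice of $(e_1,\dots,e_k)$. It remains to bound the error of any $x\in\Y$ with $|w_k|\le\gamma/2$.

\medskip
\noindent\textit{Case (i): $\mu=0$.} Take $\gamma=w_0/(2k+2)$. Then $\sum_i(|w_{i-1}-w_i|-\gamma)_+\ge w_0/2$, and Cauchy--Schwarz gives
\[
\Phi(z)\ge\frac{\Gamma w_0^2}{32k}=\frac{\Gamma D^2}{2^{11}k^2}.
\]
Here $f^*=0$, and $\Phi(z)-s$ is $\sqrt2$-Lipschitz on $\Y$. Therefore
\[
\Phi(z)\le s+\sqrt2\dist(x,\X)\le\frac4{B_f}\max\{f(x)-f^*,\ B_f\dist(x,\X)\},
\]
which proves the first bound.

\medskip
\noindent\textit{Case (ii): $\mu>0$.} The solution is $x^*=(\Phi(z^*),z^*)$, where $z^*$ minimizes $\frac{B_f}2\Phi+\frac\mu2\Phi^2+\frac\mu2\|\cdot\|^2$ over the ball of radius $R$. It lies in the span of the $e_i$, and its coordinates $w_i^*$ depend neither on $n$ nor on the $e_i$.

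Consider first $\gamma=0$. The unconstrained minimizer solves $\Lambda\nabla\Phi(z)+\mu z=0$, with $\Lambda=B_f/2+\mu\Phi(z)\ge B_f/2$. With the convention $w_{k+1}=w_k$, this reads
\[
w_{i-1}+w_{i+1}=2w_i\cosh\sigma\quad(i=1:k),\qquad\text{where }\ 2\cosh\sigma=2+\frac{4\mu}{\Lambda\Gamma},\ \ \sigma>0 .
\]
In particular, $\sigma^2\le8\mu/(\Gamma B_f)$. The solution of the recursion is
\[
w_i=w_0\,\frac{\cosh((k+\frac12-i)\sigma)}{\cosh((k+\frac12)\sigma)}\in(0,w_0].
\]
This point lies in the ball, so it equals $z^*$. Moreover, $w_k^*\ge w_0e^{-k\sigma}\ge w_0e^{-3k\sqrt{\mu/(\Gamma B_f)}}$.

As $\gamma\downarrow0$, the minimized functions converge uniformly on the ball and are $\mu$-strongly convex, so their minimizers converge. We may thus fix $\gamma>0$ such that $w_k^*-\gamma/2\ge\frac12w_0e^{-3k\sqrt{\mu/(\Gamma B_f)}}$. The second bound follows from $\|x-x^*\|\ge w_k^*-\gamma/2$ and $w_0=D/(8\sqrt k)$.
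\end{proof}

\noindent To compare the bounds, fix $\delta<1/2$ and suppose that $\kappa\ge2$ and $0<\Gamma D\le2$. In the strongly convex case, suppose also that $\mu\le\Gamma B_f/4$. Define
\[
S(\eps)=\begin{cases}
D\sqrt{\Gamma B_f/\eps},&\text{for finding an $\eps$-solution when }\mu=0,\\[2pt]
\sqrt{\Gamma B_f/\mu}\;\ln(\mu D^2/\eps),&\text{for reaching }\mu\|x-x^*\|^2\le\eps\text{ when }\mu>0 .
\end{cases}
\]
For all sufficiently small $\eps$, Theorems~\ref{th:convex}, \ref{th:strong} and~\ref{th:lower} give the following numbers of constraint calls, up to factors that depend only on $\delta$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Feasible sets&Any method needs&SAPA uses\\\hline
containing a ball of radius $D/4$&$\kappa\,S(\eps)$&$\kappa\ln(2\kappa)\,S(\eps)$\\\hline
arbitrary&$\kappa\,S(\eps)$&$\kappa^{9/4}S(\eps)$\\\hline
\end{tabular}
\end{center}

\section{Conclusions}

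Under linear regularity, smooth constraints that can only be sampled allow the same orders of convergence as constraints that can all be evaluated at once. The optimal dimension-free number of constraint calls is of order $\eps^{-1/2}$ for a convex objective, and of order $\ln(1/\eps)$ for the distance to the solution under a strongly convex objective. We have not determined the exact dependence on $\kappa$ for general feasible sets. We also do not know whether these rates can be attained with iterations as cheap as those of SMBA.

\appendix
\section{}

\textit{SMBA can fail for every $\beta\in[1,2)$.} When $f=0$, the method of \cite{SMBA} acts on $x_k\in\Y$ as follows. It does not move if $h(x_k,\xi_k)\le0$. If $h(x_k,\xi_k)>0$ and $\|\nabla h(x_k,\xi_k)\|^2\le2L_{\xi_k}h(x_k,\xi_k)$, it sets
\[
x_{k+1}=\Pi_\Y\Big(x_k-\frac\beta{L_{\xi_k}}\nabla h(x_k,\xi_k)\Big).
\]
Its remaining case will not occur below. Take $\Y=[-2,2]$, $f=0$, $\Omega=\{-1,1\}$, $\mathbf P(\xi=1)=3/4$ and
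\[
h(x,\xi)=\xi x+\tfrac12(\xi x-1)_+^2 .
\]
Then $\X=\{0\}$, the exact smoothness constants are $L_\xi=1$, and Assumption~\ref{as:reg} holds with $c=4$.

Let $\beta\in[1,2)$ and $x_0=-\beta/2$, and suppose that $|x_k|=\beta/2$. If $x_k=-\xi_k\beta/2$, the sampled constraint holds and the point does not move. If $x_k=\xi_k\beta/2$, then $h(x_k,\xi_k)=\beta/2$ and $\nabla h(x_k,\xi_k)=\xi_k$. Since $1\le\beta$, the displayed update applies and subtracts $\beta\xi_k$. In both cases $x_{k+1}=-\xi_k\beta/2$. Hence $\E[x_k]\le-\beta/4$ for all $k$. Every average $\hat x_k$ of the iterates with deterministic weights, including the one used in \cite{SMBA}, therefore satisfies $\E[\dist^2(\hat x_k,\X)]\ge\beta^2/16$. So the convergence theorem of \cite{SMBA} for convex objectives does not extend to any $\beta\in[1,2)$.

\end{document}
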